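# Reweighted kernel density estimation with weak instruments: a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an overidentified and strongly identified moment condition model, weighting a kernel density estimator by generalised empirical likelihood (GEL) probabilities adds a bias of order $1/n$ and lowers the mean integrated squared error (MISE) by $C_{ivar}/n$. This paper finds how weak identification can be before such an improvement becomes impossible. The setting is the linear instrumental variables model, with compactly supported, twice differentiable densities and a bandwidth $h$ of the optimal order. Let $\kappa$ be the concentration parameter of the reduced form, fix $\eta>0$, and let $\epsilon\to0$ no faster than a power of $n$. Consider any estimator which, throughout the model, adds at most $\epsilon/(nh^2\log n)$ to the bias and at most $\epsilon/n$ to the MISE of the unweighted estimator. Its improvement is $o(1/n)$ wherever $\kappa\le(2-\eta)\log(1/\epsilon)$. The constant 2 is exact: weights are constructed which meet both requirements, add no bias at all, and deliver the whole improvement wherever $\kappa\ge(2+\eta)\log(1/\epsilon)$. By contrast, in an example with two instruments, every GEL weighting increases MISE when $\kappa\asymp n^a$, for any $0<a<1/2$.

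**Keywords:** implied probabilities, weak identification, unbiased estimation, constrained risk inequality.

**JEL Classification:** C14, C26. **AMS subject classification:** 62G07, 62G20.

## 1 Introduction

Moment conditions are usually imposed in order to estimate a parameter. When they outnumber the parameters they also restrict the distribution of the data, and this can be used to estimate its density more accurately.

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $\mathbb R^d$. The kernel density estimator (KDE) and its weighted version are

$$\hat f(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i),\qquad \tilde f(x)=\sum_{i=1}^n\pi_iK_h(x-X_i),\tag{1}$$

where $K_h(t)=h^{-d}K(t/h)$. Suppose that $\mathrm E\,g(X;\beta_0)=0$, with $q$ moment functions and $p<q$ parameters. Chen (1997) and Zhang (1998) studied empirical likelihood weights when $\beta_0$ is known. Oryshchenko and Smith (2013), henceforth OS, allow $\beta_0$ to be estimated by any member of the GEL family. Their Theorem 1 gives

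$$\mathrm E\tilde f(x)=\mathrm E\hat f(x)+O(n^{-1}),\qquad \operatorname{MISE}\tilde f=\operatorname{MISE}\hat f-n^{-1}C_{ivar}+O(n^{-1}h^2),\tag{2}$$

with $C_{ivar}\ge0$. Oryshchenko and Smith (2019) extend the analysis to residuals and distribution functions.

These results concern a fixed density at which the Jacobian of the moment conditions has full rank. Since $f$ is identified whether or not $\beta_0$ is, one might hope that the rank condition could be relaxed. The question matters most for instrumental variables, where the Jacobian is often close to being rank deficient; see Staiger and Stock (1997) and, for GEL inference on $\beta_0$, Guggenberger and Smith (2005).

This paper answers the question for the linear instrumental variables model, with any $1\le p<q$ and with heteroskedasticity allowed. Densities are compactly supported with bounded second derivatives, and $h\asymp n^{-1/(d+4)}$. Suppose that an estimator must obey the bias statement in (2) uniformly over the model, and must never lose more than the remainder in (2). Then the reduction $C_{ivar}/n$ is available in full if the concentration parameter exceeds

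$$\frac{4}{d+4}\log n$$

by a fixed proportion. No part of it is available if the concentration parameter falls short of this value by a fixed proportion. The lower bound covers all estimators with these two properties, whether or not they have the form (1).

The weights that attain the bound leave the expectation of the KDE exactly unchanged. They therefore also remove the bias due to estimation of $\beta_0$, which in OS cannot in general be removed by a choice of carrier function. GEL weights can be far from attaining the bound. In an example with $d=4$ they do harm at all concentration parameters $n^a$, $0<a<1/2$, although the threshold is $\frac12\log n$.

Several of the ideas used have precedents. Chen and Santos (2018) show that regular estimators cannot be improved where the tangent space of a model is unrestricted. Hirano and Porter (2015) use points of non-identification to rule out unbiased estimation of $\beta_0$. The lower bound here combines a covariance argument in the tradition of Barankin (1949) with a change of measure of the kind used by Brown and Low (1996). Thresholds of the form $2\log(1/\epsilon)$ are familiar from estimating a normal mean subject to doing well at a point (Bickel, 1983). The construction uses U-statistics (Hoeffding, 1948), Mickey's (1959) device for making regression estimators unbiased, and cross-fitting (Schick, 1986).

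Section 2 sets out the model and section 3 gives the GEL example. The new weights are constructed in section 4, and the lower bound is stated in section 5. Section 6 concludes. All proofs are in the Supplement.

In what follows $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb R^d)$, and $\nabla^2$ is the Laplacian. A $q\times(p+1)$ matrix is identified with its vectorisation where needed. Positive constants $c$ and $C$ may change from line to line, and do not depend on $n$ or on the density within the class considered.

## 2 Kernel density estimation with instrumental variables

Let $X=(Z^{\mathsf T},Y,W^{\mathsf T})^{\mathsf T}$ consist of $q$ instruments, an outcome and $p$ regressors, so that $d=q+p+1$. For $x=(z^{\mathsf T},y,w^{\mathsf T})^{\mathsf T}$ put

$$g(x;\beta)=z(y-w^{\mathsf T}\beta),\qquad m(x)=z\,(y,w^{\mathsf T}),\qquad \mu=\mathrm E\,m(X),\qquad\Sigma=\operatorname{Var}m(X).$$

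The moment condition says that $(1,-\beta_0^{\mathsf T})^{\mathsf T}$ is a null vector of the $q\times(p+1)$ matrix $\mu$.

**Assumption 1** (a) $K$ is an even, compactly supported, twice continuously differentiable probability density with $\int tt^{\mathsf T}K(t)dt=\mu_2(K)I_d$; (b) $h\asymp n^{-1/(d+4)}$.

**Assumption 2** $f$ belongs to the class $\mathcal F(M)$ of densities such that (a) $f$ vanishes outside $[-M,M]^d$; (b) $f$ and its derivatives up to order two are continuous and bounded by $M$; (c) the eigenvalues of $\Sigma$ are at least $1/M$; (d) $\operatorname{rank}\mu\le p$.

Condition (d) describes the closure of the model. It includes the limiting cases in which $\beta_0$ is unidentified or infinite.

The strength of the instruments is measured by the *concentration parameter*

$$\kappa_n(f)=n\min\{(\mu-\nu)^{\mathsf T}\Sigma^{-1}(\mu-\nu):\operatorname{rank}\nu\le p-1\}.\tag{3}$$

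This is the population value of the Cragg and Donald (1997) rank statistic for the reduced form. When $p=1$ it equals $n\mu^{\mathsf T}\Sigma^{-1}\mu$. If $\sigma_p$ is the $p$-th largest singular value of $\mu$, then $\kappa_n(f)\asymp n\sigma_p^2$ uniformly on $\mathcal F(M)$.

Suppose that $\operatorname{rank}\mu=p$. Let $b$ be a unit null vector of $\mu$, and let the orthonormal columns of $U_2$ span the orthogonal complement of its column space. Write $A$ for the linear map $\nu\mapsto U_2^{\mathsf T}\nu b$, and define

$$\Xi=A^{\mathsf T}(A\Sigma A^{\mathsf T})^{-1}A,\qquad C_{ivar}(f)=\int m(x)^{\mathsf T}\,\Xi\,m(x)f^2(x)\,dx.$$

If $\operatorname{rank}\mu<p$, set $\Xi=0$.

For finite, identified $\beta_0$ this is the constant of OS. To see this, let $\Omega=\operatorname{Var}g(X;\beta_0)$ and $G=-\mathrm E\,ZW^{\mathsf T}$. Their matrix $P=\Omega^{-1}-\Omega^{-1}G(G^{\mathsf T}\Omega^{-1}G)^{-1}G^{\mathsf T}\Omega^{-1}$ equals $U_2(U_2^{\mathsf T}\Omega U_2)^{-1}U_2^{\mathsf T}$, so that $m^{\mathsf T}\Xi m=g^{\mathsf T}Pg$.

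Let $v(x)=\operatorname{Cov}\{m(X),K_h(x-X)\}$. Then $v=(m-\mu)f+O(h^2)$. Uniformly on $\mathcal F(M)$,

$$\int v^{\mathsf T}\Xi v=C_{ivar}(f)+O(h^2),\qquad\text{and}\qquad c\le C_{ivar}(f)\le C\ \text{ if }\operatorname{rank}\mu=p.\tag{4}$$

The lower bound follows from $\int m^{\mathsf T}\Xi m\,f=q-p$ and the Cauchy–Schwarz inequality. Thus the nominal improvement does not fade as the instruments weaken.

The actual *gain* of an arbitrary estimator $\tilde f$ is

$$\Gamma_n(f)=n\left(\mathrm E\|\hat f-f\|^2-\mathrm E\|\tilde f-f\|^2\right).$$

## 3 Generalised empirical likelihood

Let $\rho$ be a concave carrier function, three times continuously differentiable near zero, with $\rho'(0)=\rho''(0)=-1$. Write $g_i(\beta)=g(X_i;\beta)$. The GEL estimator $\hat\beta$ and multiplier $\hat\lambda$ solve

$$\min_{\beta\in\mathcal B}\ \sup_\lambda\ n^{-1}\sum_{i=1}^n\{\rho(\lambda^{\mathsf T}g_i(\beta))-\rho(0)\}.$$

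The GEL-based KDE uses weights $\pi_i\propto\rho'(\hat\lambda^{\mathsf T}g_i(\hat\beta))$ which sum to one. If there is no solution, or if some weight is negative, any probability vector may be substituted.

**Example 1** Let $q=2$, $p=1$ and $\mathcal B=[-1,1]$, so that $d=4$. Let $\omega$ be an even, infinitely differentiable density with unit variance, positive on a bounded open interval and zero elsewhere. Let $\psi$ be a smooth odd function with $\int y\psi(y)\omega(y)dy=0$. For a small fixed $\delta>0$ and small $\sigma\ge0$, put

$$f_\sigma(x)=\omega(z_1)\omega(z_2)\omega(y)\omega(w)\,\{1+\delta z_1z_2yw+\delta z_2\psi(y)+\sigma z_1w\}.$$

These densities belong to a single class $\mathcal F(M)$. They satisfy the moment condition with $\beta_0=0$, and $\mathrm E\,ZW=(\sigma,0)^{\mathsf T}$. The Supplement shows that $\psi$ can be chosen so that $I=\int z_2y\,f_0\nabla^2f_0>0$. Fix such a choice. $\square$

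**Theorem 1** *In Example 1, let Assumption 1 hold and let $\sigma=n^{(a-1)/2}$ with $0<a<1/2$, so that $\kappa_n(f_\sigma)\asymp n^a$. Then for every carrier function the GEL-based KDE satisfies*

$$\Gamma_n(f_\sigma)=-\{\mu_2(K)\delta I+o(1)\}\,h^2/\sigma\ \longrightarrow\ -\infty.$$

*The same holds if uniform weights are used whenever $|n^{-1/2}\sum_iZ_iW_i|\le c_n$, for any critical values $c_n=o(n^{a/2})$.* $\square$

The loss comes from the bias term denoted $B_2$ in OS, which is proportional to $1/\sigma$. Its product with the smoothing bias overtakes the variance reduction once $\sigma$ is small relative to $h^2$. This happens far outside the usual weak instrument range, so a first-stage pretest with a conventional critical value gives no protection.

## 4 Unbiased reweighting

Every minor of $\mu$ of order $p+1$ vanishes, whatever the value of $\beta_0$. A minor is a polynomial in population moments, so it has an exactly unbiased estimator. Such estimators will serve as control variates.

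Call a positive sequence $\epsilon_n$ a *tolerance* if $\epsilon_n\to0$ and $\log(1/\epsilon_n)=O(\log n)$. Fix a tolerance, a number $\eta>0$ and an integer $J>2+8/\eta$.

### 4.1 Construction of the weights

Divide the sample into $J$ blocks of size $n'=\lfloor n/J\rfloor\ge p+1$, numbered cyclically. Observations left over keep the weight $1/n$. For each $j=1,\dots,J$, carry out the following steps.

1. *Pilot.* Compute the sample mean $\hat\mu$ and variance $\hat\Sigma$ of $m$ in block $j+1$. Let $\hat\mu$ have singular values $\hat\sigma_1\ge\hat\sigma_2\ge\cdots$, left singular vectors $\hat u_1,\dots,\hat u_q$, and orthogonal matrix of right singular vectors $\hat V$ with last column $\hat b$. Put $\hat A\nu=(\hat u_{p+1},\dots,\hat u_q)^{\mathsf T}\nu\hat b$. Let $\iota_j=1$ if $\hat\sigma_p\ge n^{-1/2}$ and the eigenvalues of $\hat\Sigma$ are at least $1/(2M)$. Otherwise let $\iota_j=0$, in which case all products containing $\iota_j$ are taken to be zero.

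2. *Control variate.* Define $\Pi=(\Pi_1,\dots,\Pi_{q-p})^{\mathsf T}$ by
$$\Pi_k(\nu)=\frac{\det\{(\hat u_1,\dots,\hat u_p,\hat u_{p+k})^{\mathsf T}\nu\hat V\}}{\hat\sigma_1\cdots\hat\sigma_p}.$$
For distinct indices $i_1,\dots,i_{p+1}$ in block $j$, evaluate $\Pi$ at the matrix whose $l$-th column is the $l$-th column of $m(X_{i_l})$. Let $\hat\Pi_j$ be the average over all such ordered tuples.

3. *Pretest.* Compute $\hat\kappa_j$ from (3), replacing $\mu$ and $\Sigma$ by their sample versions from the other $J-2$ blocks. Put $\hat\kappa_j=0$ if that sample variance is singular. Let $\chi_j=\chi\{\hat\kappa_j/\log(1/\epsilon_n)\}$, where $\chi$ equals 0 up to $2+\eta/2$, equals 1 from $2+\eta$ onwards, and is linear in between.

4. *Weights.* For $i$ in block $j+1$, set
$$\pi_i=\frac1n-\frac{\chi_j\iota_j}{Jn'}\,\{m(X_i)-\hat\mu\}^{\mathsf T}\hat A^{\mathsf T}(\hat A\hat\Sigma\hat A^{\mathsf T})^{-1}\hat\Pi_j.\tag{5}$$

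The weights sum to one and, like GEL probabilities, do not depend on the kernel or the bandwidth. They are all positive with probability $1-O(1/n)$. They do not satisfy the sample moment conditions exactly.

### 4.2 Bias and variance

**Theorem 2** *If Assumption 1 holds, the estimator (1) with weights (5) has the following properties.*

*(a) $\mathrm E\tilde f(x)=\mathrm E\hat f(x)$ for all $x$, all $f\in\mathcal F(M)$ and all $n\ge J(p+1)$.*

*(b) $\inf_{f\in\mathcal F(M)}\Gamma_n(f)\ge-\epsilon_n$ for all sufficiently large $n$.*

*(c) $\Gamma_n(f)=C_{ivar}(f)+o(1)$ uniformly over $f\in\mathcal F(M)$ with $\kappa_n(f)\ge(2+\eta)\log(1/\epsilon_n)$.* $\square$

At a fixed identified density $\kappa_n\asymp n$, so (c) recovers the variance reduction in (2), now with no added bias.

The gradual pretest is used to prove (b). Below the threshold the test is rarely passed, and when it is passed $\chi_j$ is typically small. The benefit of the correction is linear in $\chi_j$ and its cost is quadratic, so the benefit prevails except very near non-identification.

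## 5 A lower bound

Some restriction on competing estimators is unavoidable, because merely changing the bandwidth alters MISE at first order. The restriction used here concerns bias. An added bias of size $b_n$ can change MISE by an amount of order $b_nh^2$ through its product with the smoothing bias. Up to a logarithm, the first condition in (6) asks that this amount lie within the tolerance.

**Theorem 3** *Let Assumption 1 hold and let $\epsilon_n$ be a tolerance. Let $\tilde f$ be any sequence of estimators such that, for all large $n$ and all $f\in\mathcal F(2M)$,*

$$\sup_x|\mathrm E\tilde f(x)-\mathrm E\hat f(x)|\le\frac{\epsilon_n}{nh^2\log n}\qquad\text{and}\qquad\Gamma_n(f)\ge-\epsilon_n.\tag{6}$$

*Then*

*(a) $\Gamma_n(f)\le C_{ivar}(f)+o(1)$ uniformly over $f\in\mathcal F(M)$;*

*(b) for every $\eta\in(0,2)$, $\Gamma_n(f)\to0$ uniformly over $f\in\mathcal F(M)$ with $\kappa_n(f)\le(2-\eta)\log(1/\epsilon_n)$.* $\square$

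Part (b) holds at every density below the threshold, not only at a least favourable one. The estimator of Theorem 2, constructed for $\mathcal F(2M)$, satisfies (6) and attains both bounds outside an arbitrarily narrow relative window around $\kappa_n=2\log(1/\epsilon_n)$.

The reason for (b) is as follows. Where $\operatorname{rank}\mu<p$, any rank-one matrix can be added to $\mu$ without leaving the model, and such matrices span all directions. A correction with little bias is then almost uncorrelated with the KDE, so it can only add noise. It must therefore be nearly zero at these densities, and also at every density that cannot be distinguished from one of them at significance level about $\epsilon_n$.

The inclusion of unidentified densities in the class is immaterial. Each $f\in\mathcal F(2M)$ is a limit of identified densities $f\{1+(\nu-\mu)^{\mathsf T}\Sigma^{-1}(m-\mu)\}$ in $\mathcal F(3M)$ as $\nu\to\mu$. For fixed $n$, both conditions in (6) pass to this limit.

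**Corollary 1** *Let Assumption 1 hold and let $\eta\in(0,1)$. Consider estimators satisfying, uniformly in $x$ and $f\in\mathcal F(2M)$,*

$$\mathrm E\tilde f(x)=\mathrm E\hat f(x)+O(n^{-1}),\qquad\operatorname{MISE}\tilde f\le\operatorname{MISE}\hat f+O(n^{-1}h^2).$$

*On $\mathcal F(M)$, all of them have gain $o(1)$ where $\kappa_n\le(1-\eta)\frac4{d+4}\log n$. One of them has gain $C_{ivar}+o(1)$ where $\kappa_n\ge(1+\eta)\frac4{d+4}\log n$.* $\square$

This follows from Theorem 3 with $\epsilon_n=Ch^2\log n$ and Theorem 2 with $\epsilon_n=h^2$. In both cases $2\log(1/\epsilon_n)\sim\frac4{d+4}\log n$.

If the permitted loss is relaxed to $o(1/n)$, the two theorems show that the gain is zero at bounded concentration, and can be had in full above any prescribed sequence tending to infinity.

## 6 Conclusions

In the linear instrumental variables model, the improvement from reweighting a kernel density estimator extends to instruments much weaker than GEL can in general tolerate. It can also be obtained without adding any bias. Its price is a small increase in MISE near non-identification. Under Assumptions 1 and 2 and the bias condition in (6), limiting that increase to $\epsilon/n$ confines the improvement to concentration parameters above $2\log(1/\epsilon)$, to first order. Above that level the whole improvement is attainable.

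The results are asymptotic, apart from exact unbiasedness. They do not describe the transition at the threshold, and the lower bound does not cover estimators with a larger added bias than (6) allows. Unbounded data and nonlinear moment functions are left open.

---

# Supplement

## S1 Proof of Theorem 1

### S1.1 The design

Write $\omega_4$ for the product of the four copies of $\omega$. By parity, only the cross products of $\omega_4$ and $\delta z_2\psi(y)\omega_4$ contribute to $I$. Integration by parts gives

$$I=\delta\int z_2\psi(y)\omega_4\{\nabla^2(z_2y\omega_4)+z_2y\nabla^2\omega_4\}=2\delta\int\psi\varphi\,\omega\,dy,$$

where $\varphi=c_1(y\omega''+\omega')+c_2y\omega$, and the constants $c_1>0$ and $c_2\in\mathbb R$ depend only on $\omega$.

The odd function $\varphi$ is not a multiple of $y$ on the support of $\omega$. If it were, the multiple would be zero, since $\varphi$ vanishes at the right endpoint. Then $\omega$ would solve a linear differential equation with zero initial data at that endpoint, and so would vanish for $y>0$. Take $\psi$ to be the residual from projecting $\varphi$ on $y$ in $L^2(\omega)$. Then $I=2\delta\int\psi^2\omega>0$.

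Parity and $\int y\psi\omega=0$ also give, under $f_\sigma$,

$$\mathrm E\,ZY=0,\qquad\mathrm E\,ZZ^{\mathsf T}Y^2=I_2,\qquad Q:=\mathrm E\,ZZ^{\mathsf T}YW=\begin{pmatrix}0&\delta\\\delta&0\end{pmatrix}.\tag{S1}$$

### S1.2 GEL expansions

Put $\tau=\sqrt n\sigma=n^{a/2}$, and note that $n^{-1/2}\le\tau^{-2}$. Define

$$S=n^{-1/2}\sum_iZ_iY_i,\qquad T=n^{-1/2}\sum_iZ_iW_i=(\tau,0)^{\mathsf T}+U.$$

Let $\mathcal G$ be the event that the sample means of $m$ and $mm^{\mathsf T}$ are within $n^{-1/2}\log n$ of their expectations. By Hoeffding's inequality, its complement has probability smaller than any power of $1/n$. On $\mathcal G$ the pretest in the theorem is passed for large $n$. We work on $\mathcal G$, and write $\tilde O(\cdot)$ for nonrandom bounds holding up to a power of $\log n$.

Uniformly in $\beta\in\mathcal B$, the sample mean $\bar g(\beta)$ tends to zero, and the eigenvalues of $\hat\Omega(\beta)=n^{-1}\sum_ig_i(\beta)g_i(\beta)^{\mathsf T}$ lie in $[c,C]$. The criterion is concave in $\lambda$ and, near zero, equals $-\lambda^{\mathsf T}\bar g-\frac12\lambda^{\mathsf T}\hat\Omega\lambda+O(|\lambda|^3)$. Hence its maximiser is unique and is $O(|\bar g|)$, and its maximum is of exact order $|\bar g|^2$.

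Comparison with $\beta=0$ gives $|S-\hat\beta T|\le C|S|$. Thus $\hat\beta=\tilde O(\tau^{-1})$ is interior, $t:=-\sqrt n\hat\lambda=\tilde O(1)$, and

$$n\pi_i=1-n^{-1/2}t^{\mathsf T}g_i(\hat\beta)+\tilde O(n^{-1}).\tag{S2}$$

The first order conditions are $\sum_i\pi_ig_i(\hat\beta)=0$ and $t^{\mathsf T}\sum_i\pi_iZ_iW_i=0$. By (S1) and (S2) they become

$$S-\hat\beta T-(I_2-2\hat\beta Q)t=\tilde O(\tau^{-2}),\qquad \tau t_1+t^{\mathsf T}U-2\delta t_1t_2=\tilde O(\tau^{-1}).$$

The second equation gives $t_1=\tilde O(\tau^{-1})$. Solving successively, with errors $\tilde O(\tau^{-2})$,

$$\hat\beta=S_1/\tau,\qquad t_2=S_2-S_1U_2/\tau,\qquad t_1=-S_2U_2/\tau.$$

By (S1), $\mathrm E\,S_1U_2=\delta$ and $\mathrm E\,S_2U_2=\mathrm E\,S_1S_2=0$. Let $\Lambda=t\,(1,-\hat\beta)$ on $\mathcal G$ and $\Lambda=0$ otherwise. Then

$$\mathrm E\Lambda=-\frac\delta\tau\begin{pmatrix}0&0\\1&0\end{pmatrix}+\tilde O(\tau^{-2}).\tag{S3}$$

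### S1.3 Mean integrated squared error

Write $f=f_\sigma$ and $\hat s(x)=n^{-1}\sum_im(X_i)K_h(x-X_i)$. On $\mathcal G$, (S2) gives

$$\tilde f=\hat f-n^{-1/2}\Lambda^{\mathsf T}\hat s+\tilde O(n^{-1})\hat f.$$

Moreover $|\hat s|\le C\hat f$ and $\mathrm E\|\hat f\|^2\le C$. Off $\mathcal G$, both integrated squared errors are at most $Ch^{-4}$. Therefore

$$\Gamma_n(f)=2\sqrt n\,\mathrm E\{\Lambda^{\mathsf T}\langle\hat s,\hat f-f\rangle\}+\tilde O(1).\tag{S4}$$

Now

$$\langle\hat s,\hat f-f\rangle=n^{-2}\sum_{i,j}m(X_i)(K_h*K_h)(X_i-X_j)-n^{-1}\sum_im(X_i)(K_h*f)(X_i).$$

The terms with $i=j$ total $O(n^{-1}h^{-4})=O(n^{-1/2})$. The other terms of the double sum form a U-statistic with bounded first projections, whose variance is $O(n^{-1}+n^{-2}h^{-4})=O(n^{-1})$. The last sum also has variance $O(n^{-1})$.

Thus, up to an error of root mean square $O(n^{-1/2})$, the inner product equals

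$$\langle K_h*(mf),K_h*f-f\rangle=\tfrac12\mu_2(K)h^2\left\{\int mf_0\nabla^2f_0+o(1)\right\}.$$

Substituting this and (S3) into (S4) yields

$$\Gamma_n(f)=-\{\mu_2(K)\delta I+o(1)\}\sqrt nh^2/\tau+\tilde O(1).$$

Since $\sqrt nh^2/\tau=h^2/\sigma\asymp n^{1/4-a/2}$, the first term dominates. ∎

## S2 Proof of Theorem 2

For step $j$ of the construction, let $\hat v(x)$ be the average of $\{m(X_i)-\hat\mu\}K_h(x-X_i)$ over the pilot block. Then

$$\tilde f=\hat f-J^{-1}\sum_{j=1}^J\chi_jD_j,\qquad D_j=\iota_j\,\hat v^{\mathsf T}\hat A^{\mathsf T}(\hat A\hat\Sigma\hat A^{\mathsf T})^{-1}\hat\Pi_j.$$

The pairs $(\chi_j,D_j)$ are identically distributed, and $\chi_j$ is independent of $D_j$.

The map $\Pi$ is linear in each column of its argument. Hence, given all observations outside block $j$, the mean of $\hat\Pi_j$ is $\Pi(\mu)$, which is zero because $\operatorname{rank}\mu\le p$. This proves (a).

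For (b) and (c) it suffices to consider an arbitrary sequence of densities in $\mathcal F(M)$, passing to subsequences as needed. Put $L^2=(2+\eta/2)\log(1/\epsilon_n)$, and assume that $\sqrt{\kappa_n}/L\to r\in[0,\infty]$.

### S2.1 The control variate

Let $\bar m_j$ be the mean of $m$ in block $j$.

**Lemma 1.** *One can write $D_1=a^{\mathsf T}(\bar m_1-\mu)+R$, where the vector of functions $a$ depends only on the pilot block. Given the pilot block, $R$ is orthogonal to every function of a single observation in block 1. Moreover,*

$$\mathrm E\|a\|^2+n\mathrm E\|R\|^2\le C,$$

*and if $\kappa_n\to\infty$ then $\mathrm E\|a-\Xi v\|^2+n\mathrm E\|R\|^2\to0$.*

*Proof.* Let $e=|\hat\mu-\mu|$. In the determinant defining $\Pi_k$, divide row $l$ by $\hat\sigma_l$ for each $l\le p$. At $\nu=\mu$, the first $p$ rows then differ from those of the identity matrix by at most $e/\hat\sigma_p$. The last row has norm at most $2e$, because $\hat\sigma_{p+1}\le e$.

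Differentiating one of the first $p$ rows contributes a factor of at most $1/\hat\sigma_p$. Differentiating the last row contributes a factor of at most one. Multilinearity in the rows therefore gives

$$|\Pi'(\mu)-\hat A|\le C\frac e{\hat\sigma_p}\Big(1+\frac e{\hat\sigma_p}\Big)^p,\qquad|\Pi^{(l)}(\mu)|\le C\hat\sigma_p^{1-l}\Big(1+\frac e{\hat\sigma_p}\Big)^p,\quad 2\le l\le p+1.$$

Write each sampled column as its mean plus a centred term. This gives the Hoeffding decomposition $\hat\Pi_1=\Pi'(\mu)(\bar m_1-\mu)+R_0$, where $R_0$ is a sum of degenerate U-statistics of orders $l=2,\dots,p+1$. Their conditional second moments are at most $C|\Pi^{(l)}(\mu)|^2n^{-l}$.

Put $\theta=\iota_1(1+\sqrt ne)^{p+1}/(\sqrt n\hat\sigma_p)$. Since $\sqrt n\hat\sigma_p\ge1$ when $\iota_1=1$,

$$\iota_1|\Pi'(\mu)-\hat A|\le C\theta,\qquad n\iota_1\mathrm E(|R_0|^2\mid\text{pilot})\le C\theta^2.\tag{S5}$$

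Take $a=\iota_1\Pi'(\mu)^{\mathsf T}(\hat A\hat\Sigma\hat A^{\mathsf T})^{-1}\hat A\hat v$, and let $R$ be the part of $D_1$ containing $R_0$. With $\hat\Xi=\hat A^{\mathsf T}(\hat A\hat\Sigma\hat A^{\mathsf T})^{-1}\hat A$, (S5) implies

$$\|a-\iota_1\hat\Xi\hat v\|\le C\theta\|\hat v\|,\qquad n\mathrm E(\|R\|^2\mid\text{pilot})\le C\theta^2\|\hat v\|^2.$$

All moments of $\sqrt ne$, and hence of $\theta$, are bounded. Since $\|K_h\|\le Ch^{-d/2}$ and $nh^d\to\infty$, the Marcinkiewicz–Zygmund inequality in Hilbert space shows that all moments of $\|\hat v-v\|$ tend to zero. Also $\|v\|$ and $\iota_1\hat\Xi$ are bounded. This proves the first bound.

If $\kappa_n\to\infty$, then $\sqrt n\sigma_p\to\infty$. As $\hat\sigma_p\ge\sigma_p-e$, it follows that $\theta\to0$ and $\iota_1\to1$ in probability. By Wedin's (1972) bound, the orthogonal projections $\hat A^{\mathsf T}\hat A$ and $A^{\mathsf T}A$ differ by at most $Ce/\sigma_p$. The matrix $\Xi$ is a uniformly continuous function of this projection and of $\Sigma$ on the relevant compact set. Thus $\hat\Xi-\Xi\to0$ in probability, and uniform integrability completes the proof. ∎

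By (S5), $\mathrm E\,\iota_j|\hat\Pi_j|^2\le C/n$. Since $|n\pi_i-1|\le C\iota_j|\hat\Pi_j|$ in block $j+1$, this also proves the positivity statement in section 4.1.

### S2.2 The pretest

Put $T=\sqrt{\hat\kappa_1}/L$. Then $\chi_1=\bar\chi(T)$, where $\bar\chi$ is continuous, nondecreasing, and zero precisely on $[0,1]$.

**Lemma 2.** *(i) If $r>1$, then $\chi_1\to\bar\chi(r)>0$ in probability. (ii) If $r\le1$, then $\mathrm E\chi_1^2=o(\mathrm E\chi_1)$. (iii) If $r=0$, then $\mathrm E\chi_1=o(\epsilon_n)$.*

*Proof.* Let $\check\mu$ be the mean of $m$ in the pretest sample, and put $\zeta=L^{-1}\sqrt n\,\Sigma^{-1/2}(\check\mu-\mu)$. Let $\phi_n(t)$ be the Euclidean distance from $t$ to the set

$$\{L^{-1}\sqrt n\,\Sigma^{-1/2}(\nu-\mu):\operatorname{rank}\nu<p\}.$$

Then $\phi_n$ is 1-Lipschitz and $\phi_n(0)\to r$.

The statistic $T$ differs from $\phi_n(\zeta)$ only through estimation of $\Sigma$. For each fixed $\delta>0$, Hoeffding's inequality gives $|T-\phi_n(\zeta)|\le\delta\phi_n(\zeta)$ outside an event of probability $Ce^{-cn}$. Such events are negligible below, because $L^2=O(\log n)$.

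Let $\alpha=1-2/J$. Since $m$ is bounded and $L=o(\sqrt n)$,

$$L^{-2}\log\mathrm E\exp(L^2t^{\mathsf T}\zeta)\to|t|^2/(2\alpha)\quad\text{for every }t.$$

By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), $\zeta$ obeys the large deviation principle with speed $L^2$ and rate function $\alpha|t|^2/2$. In particular $\zeta\to0$ in probability, which proves (i).

If $r=0$, then

$$\mathrm E\chi_1\le\Pr(T>1)\le\exp\{-(\alpha/2+o(1))L^2\}=\epsilon_n^{\alpha(1+\eta/4)+o(1)}.$$

The choice of $J$ ensures that $\alpha(1+\eta/4)>1$, which proves (iii).

For (ii), fix $\delta>0$ and let $t_n$ be a point of least norm with $\phi_n(t_n)\ge1+4\delta$. These points are bounded, since the inequality can be achieved by adding $CL/\sqrt n$ to the first $p$ singular values of $\mu$. Along a subsequence $t_n\to t^*$, and the Lipschitz property gives $|t^*|\ge4\delta$. On the open ball of radius $\delta$ about $t^*$ we have $\phi_n\ge1+2\delta$ for large $n$. Consequently,

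$$\Pr(T>1+5\delta)\le e^{-\{\alpha|t^*|^2/2+o(1)\}L^2},\qquad\Pr(T>1+\delta)\ge e^{-\{\alpha(|t^*|-\delta)^2/2+o(1)\}L^2}.$$

Since $\mathrm E\chi_1\ge\bar\chi(1+\delta)\Pr(T>1+\delta)$, it follows that

$$\mathrm E\chi_1^2\le\bar\chi(1+5\delta)\,\mathrm E\chi_1+\Pr(T>1+5\delta)=\{\bar\chi(1+5\delta)+o(1)\}\,\mathrm E\chi_1.$$

Letting $\delta\to0$ proves (ii). ∎

### S2.3 The gain

Given all observations outside block $j$, $\chi_jD_j$ has mean zero. It is therefore orthogonal to the smoothing bias and to the contribution of those observations to $\hat f$. By Lemma 1, and because $\chi_j$ is independent of blocks $j$ and $j+1$,

$$\Gamma_n=2\gamma_n\mathrm E\chi_1-n\mathrm E\Big\|J^{-1}\sum_j\chi_jD_j\Big\|^2,\qquad\gamma_n=\mathrm E\int a^{\mathsf T}v.\tag{S6}$$

Here $|\gamma_n|\le C$. If $r>0$, then $\kappa_n\to\infty$, so (4) gives $\gamma_n=C_{ivar}+o(1)\ge c$ for large $n$. By convexity and independence, the subtracted term in (S6) is at most $n\,\mathrm E\chi_1^2\,\mathrm E\|D_1\|^2\le C\mathrm E\chi_1^2$.

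If $r=0$, then $\Gamma_n\ge-C\mathrm E\chi_1=-o(\epsilon_n)$ by Lemma 2(iii).

If $0<r\le1$, then $\Gamma_n\ge2c\,\mathrm E\chi_1-C\mathrm E\chi_1^2\ge0$ for large $n$, by Lemma 2(ii).

If $r>1$, Lemmas 1 and 2(i) show that $\sqrt n\{\chi_jD_j-\bar\chi(r)v^{\mathsf T}\Xi(\bar m_j-\mu)\}\to0$ in mean square. Since $\Xi\Sigma\Xi=\Xi$, (S6) and (4) give

$$\Gamma_n=\{2\bar\chi(r)-\bar\chi(r)^2\}\,C_{ivar}+o(1),$$

which is eventually positive.

The three cases prove (b). Under the condition in (c) we have $\bar\chi(r)=1$, so the last display proves (c). ∎

## S3 Proof of Theorem 3

Put $\Delta=\sqrt n(\hat f-\tilde f)$ and $b_n=\epsilon_n/(nh^2\log n)$. By (6), $\mathrm E\|\Delta\|^2$ is finite, and

$$\Gamma_n(f)=2\sqrt n\,\mathrm E\langle\Delta,\hat f-f\rangle-\mathrm E\|\Delta\|^2.\tag{S7}$$

In sections S3.1 and S3.2, $f$ is any member of $\mathcal F(3M/2)$.

### S3.1 Small bias implies small covariances

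Let $\mathcal T$ be the set of matrices $B$ such that $\operatorname{rank}(\mu+tB)\le p$ for all real $t$. Call a function $u$ *feasible* if

$$\mathrm Eu(X)=0,\qquad\mathrm Eu^2(X)\le1,\qquad\mathrm E\,u(X)m(X)\in\mathcal T,$$

and if $u$ and its derivatives up to order two are continuous and bounded by $\sqrt n$ on $[-2M,2M]^d$. There is a $t_0\in(0,1/2]$, depending only on $M$ and $d$, such that $f(1+tu/\sqrt n)\in\mathcal F(2M)$ for every feasible $u$ and $|t|\le t_0$.

**Lemma 3.** *Let $s^2(x)=\mathrm E\Delta^2(x)<\infty$. For every feasible $u$,*

$$\Big|\mathrm E\Big\{\Delta(x)\,n^{-1/2}\sum_iu(X_i)\Big\}\Big|\le C\sqrt n\,b_n\log n+s(x)\,\epsilon_n/n.$$

*Proof.* The mean of $\Delta(x)$ under $f(1+tu/\sqrt n)$ is a polynomial $\sum_{l=0}^nc_lt^l$, with

$$c_l=n^{-l/2}\,\mathrm E\Big\{\Delta(x)\sum_{i_1<\dots<i_l}u(X_{i_1})\cdots u(X_{i_l})\Big\}.$$

The products in the sum are orthogonal, so $|c_l|\le s(x)$.

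By (6), the polynomial is bounded by $\sqrt nb_n$ on $[-t_0,t_0]$. Its truncation at degree $k$ is therefore bounded there by $\sqrt nb_n+2s(x)t_0^{k+1}$. Bernstein's inequality states that a polynomial of degree at most $k$, bounded by one on $[-t_0,t_0]$, has derivative at zero at most $k/t_0$ in absolute value. Hence

$$|c_1|\le k\sqrt nb_n/t_0+2ks(x)t_0^k.$$

Since $\log(1/\epsilon_n)=O(\log n)$, one can choose $k=O(\log n)$ with $2kt_0^k\le\epsilon_n/n$. ∎

### S3.2 An inequality for the gain

Let $\bar m$ be the full sample mean of $m$, and put $\xi(x)=\sqrt n\,v(x)^{\mathsf T}\Xi(\bar m-\mu)$. Then $\mathrm E\|\xi\|^2=\int v^{\mathsf T}\Xi v$ and $\mathrm E\|\xi\|^4\le C$. If $\operatorname{rank}\mu<p$, then $\xi=0$.

**Lemma 4.** *Uniformly on $\mathcal F(3M/2)$,*

$$\Gamma_n(f)\le2\mathrm E\langle\Delta,\xi\rangle-(1-C\epsilon_n)\,\mathrm E\|\Delta\|^2+C\epsilon_n.$$

*Proof.* Let $k_x=K_h(x-\cdot)-\mathrm E\hat f(x)$ and $k_x^\perp=k_x-v(x)^{\mathsf T}\Sigma^{-1}(m-\mu)$. Then

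$$k_x-v(x)^{\mathsf T}\Xi(m-\mu)=k_x^\perp+B_x^{\mathsf T}\Sigma^{-1}(m-\mu),\qquad B_x=v(x)-\Sigma\,\Xi\,v(x).\tag{S8}$$

Both $v(x)$ and $B_x$ are uniformly bounded.

The function $k_x^\perp$ has mean zero and is uncorrelated with $m$. Its variance is at most $Ch^{-d}$. Its derivatives up to order two are at most $Ch^{-d-2}\le C\sqrt nh^{-d/2}$, by Assumption 1(b). Thus $k_x^\perp$ is $Ch^{-d/2}$ times a feasible function.

Expand $B_x$ in the orthonormal basis formed by the outer products of the left and right singular vectors of $\mu$. If $\operatorname{rank}\mu<p$, every basis matrix belongs to $\mathcal T$, since it has rank one.

If $\operatorname{rank}\mu=p$, then $AB_x=0$. In that case each basis matrix appearing in the expansion either has its columns in the column space of $\mu$, or annihilates $b$. Again it belongs to $\mathcal T$.

For each such basis matrix $B$, the function $B^{\mathsf T}\Sigma^{-1}(m-\mu)$ has covariance $B$ with $m$, and so is a bounded multiple of a feasible function.

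The right side of (S8) is therefore a combination of boundedly many feasible functions, with coefficients $O(h^{-d/2})$. Lemma 3 and the relation $\sqrt nh^{-d/2}\asymp nh^2$ give, for almost every $x$,

$$\big|\sqrt n\,\mathrm E[\Delta(x)\{\hat f(x)-\mathrm E\hat f(x)\}]-\mathrm E\{\Delta(x)\xi(x)\}\big|\le C\epsilon_n\{1+s(x)\}.$$

The left side vanishes outside a fixed bounded set, so its integral is at most $C\epsilon_n(1+\mathrm E\|\Delta\|^2)$. Finally,

$$\sqrt n\,|\langle\mathrm E\Delta,\mathrm E\hat f-f\rangle|\le Cnb_nh^2\le C\epsilon_n.$$

Substitution in (S7) proves the lemma. ∎

Completing the square in Lemma 4 gives $\Gamma_n(f)\le(1-C\epsilon_n)^{-1}\mathrm E\|\xi\|^2+C\epsilon_n$. Together with (4), this proves (a).

If $\operatorname{rank}\mu<p$, then $\xi=0$. Lemma 4 and the condition $\Gamma_n\ge-\epsilon_n$ then yield

$$\mathrm E\|\Delta\|^2\le C\epsilon_n\qquad\text{for every }f\in\mathcal F(3M/2)\text{ with }\operatorname{rank}\mu<p.\tag{S9}$$

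### S3.3 Change of measure

Write $\ell_n=\log(1/\epsilon_n)$. Let $f\in\mathcal F(M)$ have $\kappa=\kappa_n(f)\le(2-\eta)\ell_n$, and let $\nu$ attain the minimum in (3). Put

$$u=(\nu-\mu)^{\mathsf T}\Sigma^{-1}(m-\mu),\qquad f^*=f(1+u).$$

Then $\mathrm Eu=0$ and $\mathrm Eu^2=\kappa/n$. On $[-2M,2M]^d$, the function $u$ and its derivatives are $O(\sqrt{\ell_n/n})$. The mean of $m$ under $f^*$ is $\nu$. Hence $f^*\in\mathcal F(3M/2)$ for large $n$, and (S9) applies to $f^*$.

The log likelihood ratio of $f$ against $f^*$ is $\mathcal L=-\sum_i\log\{1+u(X_i)\}$. Under $f$, its mean is $\{1/2+o(1)\}\kappa$ and its variance is at most $\{1+o(1)\}\kappa$. Let $\mathcal A$ be the event $\{\mathcal L\le(1-\eta/4)\ell_n\}$. Since $\kappa/2\le(1-\eta/2)\ell_n$, Chebyshev's inequality gives $\Pr_f(\mathcal A^c)\le C/(\eta^2\ell_n)$. By (S9),

$$\mathrm E_f\big(\|\Delta\|^2\mathbf 1_{\mathcal A}\big)\le e^{(1-\eta/4)\ell_n}\,\mathrm E_{f^*}\|\Delta\|^2\le C\epsilon_n^{\eta/4}.$$

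Apply Lemma 4 at $f$, with $n$ so large that $1-C\epsilon_n\ge1/2$. On $\mathcal A$ use the Cauchy–Schwarz inequality. On $\mathcal A^c$ use $2\langle\Delta,\xi\rangle-\frac12\|\Delta\|^2\le2\|\xi\|^2$. This gives

$$\begin{aligned}\Gamma_n(f)&\le2\{\mathrm E_f(\|\Delta\|^2\mathbf 1_{\mathcal A})\,\mathrm E_f\|\xi\|^2\}^{1/2}+2\{\mathrm E_f\|\xi\|^4\,{\Pr}_f(\mathcal A^c)\}^{1/2}+C\epsilon_n\\&\le C\big(\epsilon_n^{\eta/8}+\eta^{-1}\ell_n^{-1/2}\big).\end{aligned}$$

The right side does not depend on $f$ and tends to zero. Since also $\Gamma_n(f)\ge-\epsilon_n$, part (b) follows. ∎
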